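# Rademacher Complexity Determines the Total Regression of Counterexample-Guided Policy Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Repairing a policy on one counterexample can make it less safe in other environments. We determine, up to logarithmic factors, how much of this regression is unavoidable. Consider an arbitrary policy class, $m$ environment configurations, and a verifier that reveals convex safety requirements one at a time. We give a refinement rule whose total regression in every environment, over any number of updates, is $O(\Gamma\log^3 m)$. Here $\Gamma$ is the least constant such that the Rademacher complexity of the class on every $N$ environments is at most $\Gamma/\sqrt N$. Conversely, for every class and every rule, robustness in some environment can be forced to vary by $\Omega(\Gamma/\log^2 m)$. For pass/fail outcomes of VC dimension $d$, the answer is $\sqrt d$ up to logarithms, although the step sizes can be forced to sum to $d$. Maximum-entropy refinement, in contrast, has unbounded total regression with only three policies.

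## Introduction

A learned controller is rarely safe when first trained. It is tested, repaired on the failures found, and tested again. Each repair also changes its behavior where it had not failed, so progress in one environment can be undone by work on another. Such regressions are well documented for model updates in supervised learning (Yan et al. 2021).

In safe reinforcement learning, Gangopadhyay and Dasgupta (2021) find failures by Bayesian optimization and refine the policy on them. Baheri (2023) formulates a loop that alternates this search with entropy-regularized inverse reinforcement learning, and studies its convergence, robustness and generalization. The convergence argument there takes it as given that refinement never lowers robustness. The robustness bound adds up step sizes, so it deteriorates linearly with the number of updates. This leaves a basic question: how close to monotone can refinement be made, in all environments at once?

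The closest mathematical work concerns chasing nested convex bodies, where a player must stay inside a shrinking convex set while moving little. Bubeck et al. (2020) analyze the Steiner point and obtain nearly optimal path lengths in $\ell_p$ spaces; see also *Chasing Nested Convex Bodies Optimally* (2026). Loginov et al. (2026) bound the Steiner path by the Gaussian width of the initial set. Martínez-Rubio and Guzmán (2026) average regularized minimizers and relate movement to sequential fat-shattering. These bounds concern length in a fixed norm. A Euclidean norm naturally controls the average environment. The supremum norm controls every environment, but it charges each step to a possibly different one, and we show that this loses a polynomial factor. Minimizing the largest per-coordinate cost has been studied for paging (Chiplunkar et al. 2023).

This work answers the question for every policy class, up to powers of $\log m$. The governing quantity is Rademacher complexity, which Baheri uses to bound generalization. Our rule perturbs the training objective with Gaussian noise and puts more variance on environments whose robustness has already fluctuated. Noise in an environment stabilizes the policy there, but changing the noise also moves the policy. The main step is to show that this feedback is contractive.

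We use several known ideas:

- The Gaussian movement estimate, the use of a padded body with a local chaser, and Hadamard lower bounds are adapted from Bubeck et al. (2020).
- The averaged optimizer is of the kind used by Martínez-Rubio and Guzmán, and combines the smoothing operations of Abernethy et al. (2014).
- We also use Hedge (Freund and Schapire 1997), chained exponential weights (Cesa-Bianchi and Lugosi 1999), and the entropic barrier (Bubeck and Eldan 2015).

## Problem Formulation and Methodology

Let $\Theta$ be a set of policies and $\mathcal E=\{1,\dots,m\}$, $m\ge2$, a set of environment configurations. Let $g(\theta;e)\in[-1,1]$ be the robustness of $\theta$ in $e$. We assume only that $F=\{g(\theta;\cdot):\theta\in\Theta\}\subset\mathbb R^m$ is closed. The agent may draw $\theta$ at random at the start of an episode. Its *profile*, the vector of expected robustness values, can therefore be any point of $K_0=\operatorname{conv}F$. The initial policy has profile $x_0\in K_0$.

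**Verification.** The function $g$ is known, but the requirements are not. In round $t$ the verifier presents a nonempty closed convex set $K_t\subseteq K_{t-1}$, and the refinement rule chooses $x_t\in K_t$.

A *counterexample* adds an inequality $\langle q,x\rangle\ge b$, with $\|q\|_1\le1$, that $x_{t-1}$ violates. The usual case is $x(e_t)\ge0$, where configuration $e_t$ has been found to belong to the operating domain. If every environment has a counterpart with opposite robustness, a general counterexample is a randomized environment with a required margin. Our upper bounds allow arbitrary convex sets. Our lower bounds for all rules use linear equalities, each of which can be enforced by at most two counterexamples.

**Total Regression.** Define
$$\operatorname{Reg}(e)=\sum_t\big(x_{t-1}(e)-x_t(e)\big)_+,\qquad V(e)=\sum_t|x_t(e)-x_{t-1}(e)|.$$
Since $\operatorname{Reg}(e)\le V(e)\le2\operatorname{Reg}(e)+2$, we work with the variation $V$. Let $W_T$ be the infimum, over rules, of the worst-case value of $\max_eV(e)$ over initial profiles and runs of at most $T$ rounds. We allow $T=\infty$.

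**Complexity Measures.** With independent uniform signs $\epsilon_i$, put
$$\Gamma=\sup_{N\ge1}\ \max_{e_1,\dots,e_N}\ \frac1{\sqrt N}\,\mathbb E\sup_\theta\sum_{i=1}^N\epsilon_i\,g(\theta;e_i).$$
Let $D$ be the $\ell_\infty$ diameter of $F$, and let $\mathcal N(r)$ be the least number of $\ell_\infty$ balls of radius $r$ that cover $F$. Put
$$\mathcal I=\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr.$$
Since $\mathcal N(r)\ge2$ for $r<D/2$, we have $D\le3\mathcal I$. A class of $n$ policies has $\mathcal I\le\sqrt{\ln n}$. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\mathbb B$ is the Euclidean unit ball.

**Policy Refinement via Adaptive Perturbation.** The case $\mathcal I=0$ is trivial. Otherwise translate and rescale so that $0\in F$ and $\mathcal I=1$. We construct below a function $R:\mathbb R^m\to[0,\infty)$ that is 1-strongly convex for $\|\cdot\|_\infty$ and satisfies $R\le B-1$ on $K_0+\mathbb B$, where $B$ is an absolute constant. With an absolute constant $C_0$ fixed in the proof, set
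$$\lambda=\ln(2m),\qquad \rho=m^{-4},\qquad \beta=m\ln(4\sqrt m/\rho),$$
$$M=\min\{T,\lceil C_0m^3\rceil\},\qquad \ell=2\sqrt{\ln(30M)},\qquad \eta=\min\Big\{\frac{\sqrt\lambda}{24\ell},\frac1{D+2\rho}\Big\}.$$

For nonempty closed convex $K\subseteq K_0$, write $K^+=K+\rho\mathbb B$. Let $u$ be uniform on $K_0^+$. For an auxiliary probability measure $p$ with mean $\bar p$, define
$$J_z(p)=\langle z,\bar p\rangle-R(\bar p)-\beta^{-1}\mathrm{KL}(p\|u).$$
Let $\phi_K(z)$ be the maximum of $J_z$ over measures on $K^+$. A unique maximizer exists, by weak compactness and the lower semicontinuity and strict convexity of KL. Call its mean $\pi_K(z)$. For $s\in\mathbb R_+^m$, let $Z_s\sim N(0,\operatorname{diag}s)$ and put
$$\Phi(K,s)=\mathbb E\,\phi_K(Z_s),\qquad c(K,s)=\mathbb E\,\pi_K(Z_s)\in K^+.$$

The rule maintains an *anchor*. Initially $L_0=K_0$, $\mu_0$ is uniform on $\mathcal E$, and $c_0=c(L_0,\mu_0/\lambda)$. Round $t$, with current anchor $c_{j-1}$, has two parts.

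1. If $K_t$ misses $c_{j-1}+\rho\mathbb B$, create a new anchor:
$$L_j=K_t,\qquad \mu_j(e)\propto\exp\Big(\eta\sum_{1\le i<j}|c_i(e)-c_{i-1}(e)|\Big),\qquad c_j=c(L_j,\mu_j/\lambda).$$
2. With $c$ the latest anchor, output the Steiner point of the nonempty set $K_t\cap(c+\rho\mathbb B)$.

The Steiner point of a nonempty compact convex set belongs to that set. For nested such sets inside $c+\rho\mathbb B$, the path from $c$ through their Steiner points has Euclidean length at most $m\rho$ (Bubeck et al. 2020, Theorem 2.1).

## Theoretical Results

We prove five theorems:

1. The rule converges, with regression bounded independently of the number of updates.
2. Rademacher complexity characterizes the optimal variation for every class.
3. A logarithmic dependence on the number of environments is necessary.
4. Maximum-entropy refinement does not attain these bounds.
5. The guarantee extends to continuous configurations and mismatched models.

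**Theorem 1. (Convergence with Bounded Regression).** *Let $2\le T\le\infty$. On every run of at most $T$ rounds, the rule satisfies*
$$\max_eV(e)\le C\Big(\mathcal I\sqrt{\ln m\,\ln\min\{m,T\}}+D\ln m\Big),\qquad \sum_t\|x_t-x_{t-1}\|_\infty^2\le C\mathcal I^2.$$
*In particular, $W_\infty\le C\mathcal I\ln m$, and on an infinite run $x_t$ converges to a point of $\bigcap_tK_t$. At most $C\mathcal I^2/\varepsilon^2$ counterexamples have violation $\varepsilon$ or more.*

**PROOF.** The bounds are homogeneous and translation invariant, so we use the normalization above. Then $K_0\subseteq[-3,3]^m$, and $K_0^+$ has $\ell_\infty$ diameter at most $D+2\rho\le5$.

*Step 1: the regularizer.* Put $r_k=3\cdot2^{-k}$ for $0\le k\le k_*=\lceil\log_2\sqrt m\rceil$. Let $S_k$ be the centers of a smallest $r_k$-cover of $F$, with $S_0=\{0\}$. For $k\ge1$, let $A_k$ consist of the vectors in $S_k-S_{k-1}$ of supremum norm at most $3r_k$. Then $|A_k|\le\mathcal N(r_k)^2$. Every $f\in F$ can be written as $\sum_{k\ge1}d_k+w$ with $d_k\in A_k$ and $\|w\|_2\le3$.

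Put $H_k=1+\ln|A_k|$, $\tau_k=3r_k/\sqrt{H_k}$ and $A=1+\sum_{k\ge1}3r_k\sqrt{H_k}$. Since
$$r_k\sqrt{\ln\mathcal N(r_k)}\le2\int_{r_k/2}^{r_k}\sqrt{\ln\mathcal N(r)}\,dr,$$
we have $A\le19$. Define
$$\psi(z)=\tfrac12\|z\|_2^2+\sum_{k=1}^{k_*}\tau_k\ln\Big(\frac1{|A_k|}\sum_{d\in A_k}\exp(\langle z,d\rangle/\tau_k)\Big).$$
Its Hessian satisfies
$$y^\top\nabla^2\psi\,y\le\Big(1+\sum_k9r_k^2/\tau_k\Big)\|y\|_1^2=A\|y\|_1^2.$$
By the duality of smoothness and strong convexity, the conjugate $\psi^*$ is $1/A$-strongly convex for $\|\cdot\|_\infty$. It is finite because $\psi$ grows quadratically, and nonnegative because $\psi(0)=0$.

Keeping only the term $d_k$ in each inner sum gives $\psi^*(f+v)\le8+A$ for $f\in F$ and $v\in\mathbb B$. Convexity extends this bound to $K_0+\mathbb B$. So $R=A\psi^*$ has the required properties, with $B=600$.

*Step 2: basic estimates.* The function $\phi_K$ is the conjugate of
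$$G_K(x)=R(x)+\beta^{-1}\inf\{\mathrm{KL}(p\|u):p(K^+)=1,\ \bar p=x\},$$
which is 1-strongly convex. Hence
$$\langle z,x\rangle-G_K(x)\le\phi_K(z)-\tfrac12\|x-\pi_K(z)\|_\infty^2\quad\text{for all }x.$$
For $K'\subseteq K$ we have $G_{K'}\ge G_K$. It follows that $\nabla\phi_K=\pi_K$ and
$$\phi_K(z)-\phi_{K'}(z)\ge\tfrac12\|\pi_K(z)-\pi_{K'}(z)\|_\infty^2,\tag{1}$$
$$\tfrac12\|\pi_K(z+y)-\pi_K(z)\|_\infty^2\le\phi_K(z+y)-\phi_K(z)-\langle y,\pi_K(z)\rangle\le\tfrac12\|y\|_1^2.$$
Apply the lower bound with $y=Z_a$. Apply the upper bound to the independent centered coordinates of $Z_a$ one at a time. This gives
$$\tfrac12\mathbb E\|\pi_K(z+Z_a)-\pi_K(z)\|_\infty^2\le\mathbb E\phi_K(z+Z_a)-\phi_K(z)\le\tfrac12\|a\|_1.\tag{2}$$

We have $\phi_K(0)\le0$. Also $K_0^+\subseteq4\sqrt m\,\mathbb B$, so the uniform measure on $x+\rho\mathbb B$, for $x\in K$, has divergence at most $\beta$ from $u$. Therefore
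$$-B\le\Phi(K,s)\le\tfrac12\qquad\text{whenever }\|s\|_1\le1.\tag{3}$$

Next, let $h\ge0$ be continuously differentiable with $\|\nabla h\|_\infty\le5$, and let $\|a\|_1\le1$. Writing $\|v\|_a^2=\sum_ea(e)v(e)^2$, we claim that
$$\|\mathbb E\nabla h(Z_a)\|_a\le\ell\,\mathbb Eh(Z_a)+\frac1{3M}.\tag{4}$$
The function $f(y)=h(\operatorname{diag}(a)^{1/2}y)$ is 5-Lipschitz. The left side of (4) is $\|\mathbb E\nabla f(Y)\|_2$ for a standard Gaussian $Y$. Fix a unit direction and integrate out its orthogonal complement. This leaves a nonnegative 5-Lipschitz function $f_1$ on $\mathbb R$, and we must bound $\int f_1'\gamma$, where $\gamma$ is the standard normal density.

Split $\gamma=(\gamma-\gamma(\ell))_++\min\{\gamma,\gamma(\ell)\}$. After integration by parts, the first piece contributes
$$\int_{-\ell}^{\ell}yf_1(y)\gamma(y)\,dy\le\ell\,\mathbb Ef(Y).$$
The second contributes at most $5\int\sqrt{\gamma\,\gamma(\ell)}=5\sqrt2\exp(-\ell^2/4)\le1/(3M)$. This proves (4).

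*Step 3: one move of the anchor.* Let $K'\subseteq K$ and $\|s\|_1,\|s'\|_1\le1$. Put
$$\delta=\Phi(K,s')-\Phi(K',s')\ge0,\qquad \nu=\|s-s'\|_1,\qquad \Delta=c(K',s')-c(K,s).$$
We show that
$$|\Phi(K,s')-\Phi(K,s)|\le\nu/2,\qquad \|\Delta\|_\infty^2\le4(\delta+\nu),\qquad \|\Delta\|_{s'}\le2\ell(\delta+\nu)+1/M.\tag{5}$$

Write $\Delta=v+w$, with $v=c(K',s')-c(K,s')$ and $w=c(K,s')-c(K,s)$. Inequality (1) gives $\|v\|_\infty\le\sqrt{2\delta}$. Inequality (4) with $h=\phi_K-\phi_{K'}$ gives $\|v\|_{s'}\le\ell\delta+1/(3M)$.

Let $a=\min\{s,s'\}$ coordinatewise, so that $\|s-a\|_1+\|s'-a\|_1=\nu$. Consider
$$h(z)=\mathbb E\phi_K(z+Z_{s-a})-\phi_K(z).$$
By (2), $0\le h\le\|s-a\|_1/2$. Moreover,
$$\mathbb Eh(Z_a)=\Phi(K,s)-\Phi(K,a),\qquad \mathbb E\nabla h(Z_a)=c(K,s)-c(K,a).$$
The same holds with $s'$ in place of $s$, which proves the first claim in (5). Applying (2) and (4) to both functions gives $\|w\|_\infty\le\sqrt{2\nu}$ and $\|w\|_a\le\ell\nu/2+2/(3M)$. Finally,
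$$\|w\|_{s'}\le\|w\|_a+\sqrt\nu\,\|w\|_\infty\le2\ell\nu+2/(3M),$$
since $\ell\ge1$. The remaining claims follow.

*Step 4: every new anchor makes progress.* Suppose that $c=c(K,s)\notin(K')^+$. We show that, for an absolute constant $C_1$,
$$\delta+\nu\ge\Phi(K,s)-\Phi(K',s)\ge\frac1{C_1m^3}.\tag{6}$$
The first inequality is the first claim of (5), applied to both $K$ and $K'$.

For the second, choose an affine function $f$ with $f(K^+)=[0,1]$ and $f>f(c)$ on $(K')^+$. Let $p_z$ and $p'_z$ be the maximizers for $K$ and $K'$. Put $\alpha(z)=p_z\{f\le f(c)\}$ and $q=(p_z+p'_z)/2$. Then
$$\mathrm{KL}(q\|u)\le\tfrac12\mathrm{KL}(p_z\|u)+\tfrac12\mathrm{KL}(p'_z\|u)-\tfrac12\mathrm{KL}(p'_z\|q),$$
and $\mathrm{KL}(p'_z\|q)\ge-\ln(1-\alpha(z)/2)\ge\alpha(z)/2$. Since $J_z(p_z)\ge J_z(q)$ and $R$ is convex,
$$\phi_K(z)-\phi_{K'}(z)\ge\alpha(z)/(2\beta).\tag{7}$$

Put $\zeta=\zeta(z)=[6m+3\beta(5\|z\|_1+B)]^{-1}$. We claim that $p_z\{|f-f(c)|<\zeta/2\}\le0.9$.

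Suppose not. Draw $X\sim p_z$. Independently, draw $U$ uniformly from two points of $K^+$ at which $f$ equals 0 and 1. Let $X'=(1-\zeta)X+\zeta U$, which lies in $K^+$. Comparing $f(X')-(1-\zeta)f(c)$ with $\zeta/2$ recovers $U$ with probability at least $0.9$. By Fano's inequality, the mutual information $I(U;X')$ exceeds $1/3$. The differential entropies therefore satisfy
$$\operatorname{Ent}(X')=\operatorname{Ent}(X)+m\ln(1-\zeta)+I(U;X')>\operatorname{Ent}(X)-2m\zeta+\tfrac13.$$
Replacing $X$ by $X'$ lowers the linear term of $J_z$ by at most $5\zeta\|z\|_1$. It raises $R$ by at most $\zeta B$, by convexity. So $J_z$ increases by more than
$$(\tfrac13-2m\zeta)/\beta-\zeta(5\|z\|_1+B)=0,$$
contradicting optimality.

Consequently $\int|f-f(c)|\,dp_z\ge\zeta(z)/20$. The mixture $p=\mathbb E\,p_{Z_s}$ has mean $c$, so
$$\mathbb E\alpha(Z_s)\ge\int(f(c)-f)_+\,dp=\tfrac12\int|f-f(c)|\,dp\ge\frac1{40\,[6m+3\beta(5\sqrt m+B)]}.$$
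The last step uses Jensen's inequality and $\mathbb E\|Z_s\|_1\le\sqrt m$. Since $\beta\le7m\ln m$, inequality (7) now gives (6).

*Step 5: closing the feedback.* Consider the first $n\le M$ new anchors. Let $\Delta_j,\delta_j,\nu_j$ be the quantities of Step 3 for the move from $(L_{j-1},\mu_{j-1}/\lambda)$ to $(L_j,\mu_j/\lambda)$. Put
$$Q=\sum_{j\le n}(\delta_j+\nu_j),\qquad S=\sum_{j\le n}\langle\mu_j,|\Delta_j|\rangle.$$
Telescoping $\Phi$, with (3) and (5), gives
$$Q\le2B+\tfrac32\sum_j\nu_j.$$
Cauchy–Schwarz and (5) give
$$S\le\sqrt\lambda\sum_j\|\Delta_j\|_{\mu_j/\lambda}\le\sqrt\lambda\,(2\ell Q+1).$$
Because $\eta\|\Delta_j\|_\infty\le1$,
$$\|\mu_{j+1}-\mu_j\|_1\le2\big\langle\mu_j,\exp(\eta|\Delta_j|)-1\big\rangle\le4\eta\langle\mu_j,|\Delta_j|\rangle.$$
As $\mu_1=\mu_0$, we obtain $\sum_j\nu_j\le4\eta S/\lambda\le Q/3+1/6$. Hence $Q\le2B+Q/2+1/4$, and
$$Q\le5B,\qquad S\le C\ell\sqrt\lambda.$$

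By (6), $n\le5BC_1m^3$. Take $C_0=5BC_1+1$. Then the whole run has at most $M$ new anchors: this is immediate if $M=T$, and otherwise an $M$-th anchor cannot occur. So the estimates apply to all anchors. The usual Hedge calculation gives, for every $e$,
$$\frac1m\exp\Big(\eta\sum_j|\Delta_j(e)|\Big)\le\prod_j\big\langle\mu_j,\exp(\eta|\Delta_j|)\big\rangle\le\exp(2\eta S).$$
Therefore
$$\sum_j|\Delta_j(e)|\le2S+\lambda/\eta\le C(\ell\sqrt\lambda+D\lambda),\qquad \sum_j\|\Delta_j\|_\infty^2\le20B.$$

It remains to pass from anchors to outputs. The offset of $x_t$ from its anchor, started at zero, travels Euclidean distance at most $(M+1)(m+1)\rho\le C$ over the entire run. Also $\|x_0-c_0\|_\infty\le5$. Both bounds of the theorem follow, because $\ell\le C\sqrt{\ln\min\{m,T\}}$.

Finite variation gives convergence. A counterexample with violation $\varepsilon$ forces $\|x_t-x_{t-1}\|_\infty\ge\varepsilon$, which gives the last claim. $\blacksquare$

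Theorem 1 needs no smoothness or convexity in $\theta$, and the verifier need not find worst-case counterexamples. We next show that its bound is nearly optimal for each individual class.

**Theorem 2. (Rademacher Characterization).** *For every policy class,*
$$\frac{\Gamma}{C\ln^2m}\le W_\infty\le C\,\Gamma\ln^3m.$$
*The lower bound is forced within $m$ rounds.*

**PROOF.** A set of environments is *$r$-shattered* if there are levels $b(e)$ such that, for every sign pattern $\sigma$, some $f\in F$ has $\sigma(e)(f(e)-b(e))\ge r$ throughout the set. Let $\operatorname{fat}(r)$ be the largest size of such a set, and put
$$\kappa=\sup_{r>0}r\sqrt{\operatorname{fat}(r)}.$$
The definitions give $D\le2\kappa$ and $\kappa\le\Gamma$. Dudley's (1967) entropy bound gives $\Gamma\le C\mathcal I$. The covering theorem of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8), gives
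$$\ln\mathcal N(r)\le C\operatorname{fat}(r/4)\ln^2(2mD/r)\qquad(0<r\le D).$$
Since $\operatorname{fat}(r)\le\min\{m,\kappa^2/r^2\}$,
$$\mathcal I\le C\kappa\int_0^2\min\{\sqrt m,4/y\}\ln(4m/y)\,dy\le C\kappa\ln^2m.$$
The upper bound follows from Theorem 1. For the lower bound it suffices to prove $W_\infty\ge\kappa/5$.

*A cube adversary.* Let $N$ be a power of two. Let $h_1,\dots,h_N$ be an orthonormal basis of $\mathbb R^N$ with entries $\pm N^{-1/2}$. A player starts at any $v_0\in\mathbb R^N$. In round $t$ the adversary announces $y_t$, and the player must choose $v_t$ with $\langle h_t,v_t\rangle=y_t$. We claim that the adversary can keep these equations jointly solvable in $[-r,r]^N$ while forcing
$$\sum_{t=1}^N\|v_t-v_{t-1}\|_1\ge rN^{3/2}/3.\tag{8}$$

Let $\mathrm{vol}_t$ be the $(N-t)$-dimensional volume of the section of the cube defined by the first $t$ equations. As a function of $y_t$, it integrates to $\mathrm{vol}_{t-1}$. Comparing it with a Laplace density, the adversary can choose $y_t$ so that
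$$\mathrm{vol}_t\ge\mathrm{vol}_{t-1}\cdot\frac3{2r}\exp\Big(-\frac3r\,|y_t-\langle h_t,v_{t-1}\rangle|\Big)>0.$$
Multiply these inequalities, using $\mathrm{vol}_0=(2r)^N$ and $\mathrm{vol}_N=1$. This gives $\sum_t|\langle h_t,v_t-v_{t-1}\rangle|\ge Nr/3$, which implies (8).

Now take an $r$-shattered set whose size $N\ge\operatorname{fat}(r)/2$ is a power of two. On these coordinates, the support function of $K_0-b$ is at least $r\|\cdot\|_1$. So the projection of $K_0-b$ contains $[-r,r]^N$. Run the cube adversary there. By (8), some coordinate has variation at least $r\sqrt N/3\ge r\sqrt{\operatorname{fat}(r)}/5$. $\blacksquare$

No argument that adds up supremum-norm step sizes can prove this theorem. By fixing shattered coordinates one at a time, a verifier forces every rule to have $\sum_t\|x_t-x_{t-1}\|_\infty\ge r\operatorname{fat}(r)$. The variation in a single environment is instead governed by $r\sqrt{\operatorname{fat}(r)}$.

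For example, suppose that $g$ takes values $\pm1$ and $F$ has VC dimension $d$. The step sizes can be forced to sum to $d$. Sauer's lemma gives $\mathcal I\le\sqrt{d\ln(m+1)}$, so
$$\sqrt d/5\le W_\infty\le C\sqrt d\,\ln^{3/2}m.$$

**Theorem 3. (Dependence on the Number of Environments).** *Let $k\ge2$, and let $N\le4^k$ be a power of two. There is a class with $n=2^{k(N+1)}$ policies and $m=4^kN$ environments such that, for $T=kN$,*
$$\frac1C\sqrt{\ln n\,\ln m}\le W_T\le C\sqrt{\ln n\,\ln m\,\ln\ln n}.$$

**PROOF.** The upper bound follows from Theorem 1, since $m\le n^2$ and $T\le\log_2n$.

A policy is a pair $(b,\omega)\in\{0,1\}^k\times\{\pm1\}^{k\times N}$. An environment is a triple $(a,\sigma,i)\in\{0,1\}^k\times\{\pm1\}^k\times[N]$. Robustness is 0 if $a=b$. Otherwise it is $\sigma_j\omega_{j,i}$, where $j$ is the first position at which $a$ and $b$ differ. For a randomized policy with profile $x$, define $y_j(a)\in\mathbb R^N$ by
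$$y_j(a)_i=2^{-k}\sum_\sigma\sigma_j\,x(a,\sigma,i)=\mathbb E\big[\omega_{j,i}\mathbf 1\{b_{<j}=a_{<j},\ b_j\ne a_j\}\big].$$
This vector is linear in $x$ and depends on $a$ only through $a_1,\dots,a_j$.

The verifier plays $k$ stages. In stage $j$, having chosen $a_{<j}$, it runs the cube adversary with $r=1$ on
$$y_j(a_{<j},0)+y_j(a_{<j},1)=\mathbb E\big[\omega_j\mathbf 1\{b_{<j}=a_{<j}\}\big].$$
By (8), one of the two summands moves at least $N^{3/2}/6$ in $\ell_1$ during this stage. The verifier then chooses $a_j$ to select that summand. The requirements remain jointly feasible: let $b$ extend the chosen prefix of $a$, and let each $\omega_j$ have a mean in the cube that solves the equations of stage $j$.

Fix the final $a$. In each round of stage $j$, the absolute change of $y_j(a)_i$ is at most the average over $\sigma$ of the absolute change of $x(a,\sigma,i)$. Summing over stages, the average of $V(a,\sigma,i)$ over $(\sigma,i)$ is at least $k\sqrt N/6$. Since $\ln n\le2kN$ and $\ln m\le3k$, the lower bound follows. $\blacksquare$

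These classes have $\Gamma\le C\sqrt{\ln n}$, so $W_\infty\ge\Gamma\sqrt{\ln m}/C$. The upper bound in Theorem 2 must therefore contain a power of $\ln m$.

**Theorem 4. (Regression of Maximum-Entropy Refinement).** *Start from the uniform distribution on $\Theta$.*

*(a) Suppose that each update maximizes entropy subject to all requirements so far. With three policies and two environments, $T$ rounds can force $\max_eV(e)\ge\sqrt T/16$, whereas $W_\infty\le C$.*

*(b) Suppose that each update minimizes the divergence $\mathrm{KL}(\cdot\|p_{t-1})$ from the previous distribution, subject either to all requirements or only to the latest. For every $m\ge2$, there is a class on which $\max_eV(e)\ge(m-1)/4$ can be forced, whereas $W_\infty\le C\sqrt m\ln m$.*

**PROOF.** (a) Let the two environments assign the values $(1,0,0)$ and $(0,1,-1)$ to the three policies. The profile then determines the distribution. For $1\le t\le T$, put $r=1/(4\sqrt T)$, $w_t=(-1)^tr$, $v_t=1/2+t/(4T)$, and
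$$p_t=\big(v_t,\ (1-v_t)(1+w_t)/2,\ (1-v_t)(1-w_t)/2\big).$$
Requirement $t$ is $\langle\ln p_t,p-p_t\rangle\ge0$. By Gibbs' inequality, $p_t$ is the unique entropy maximizer under this requirement.

Let $\chi_t(w)=\frac12\ln(1-r^2)+w\operatorname{artanh}w_t$, so that $|\chi_t(\pm r)|\le2r^2$. For $s>t$,
$$\begin{aligned}\langle\ln p_t,p_s-p_t\rangle&=(v_s-v_t)\ln\frac{2v_t}{1-v_t}+(1-v_s)\chi_t(w_s)-(1-v_t)\chi_t(w_t)\\&\ge\frac{\ln2}{4T}-2r^2>0.\end{aligned}$$
Thus each $p_s$ meets all earlier requirements and is the output of round $s$. Robustness in the second environment is $(1-v_t)w_t$. It alternates in sign and has magnitude at least $r/4$, so its variation is at least $Tr/4$.

(b) Take $\Theta=\{\pm1\}^m$ and $g(\theta;e)=\theta_e$. Write profiles as $(v,w_1,\dots,w_{m-1})$ and put $r=1/4$. For $j=1,\dots,m-1$, present two requirements. The first is $w_j+v\ge2r$ for odd $j$, and $w_j-v\ge r$ for even $j$. The second is $w_j\ge3r$.

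Projection onto one violated inequality is the exponential tilt that makes it tight, and these tilts preserve product distributions. The first requirement moves $(w_j,v)$ from $(0,0)$ to $(r,r)$ for odd $j$, and from $(0,r)$ to $(r,0)$ for even $j$. The second only raises $w_j$ to $3r$. All earlier requirements remain satisfied, so the two variants coincide. The variation of $v$ is $(m-1)r$.

Both bounds on $W_\infty$ follow from Theorem 1. $\blacksquare$

Entropy regularization alone therefore does not make refinement nearly monotone, even when every counterexample is retained.

**Theorem 5. (Continuous Configurations and Model Mismatch).** *Let $\Theta$ be a compact subset of a Euclidean ball of radius $R_0$ in $\mathbb R^d$, and let $\mathcal E\subseteq[0,1]^k$. Suppose that $g$ is $L$-Lipschitz in $\theta$ for $\|\cdot\|_2$ and $L'$-Lipschitz in $e$ for $\|\cdot\|_\infty$. Let the verifier report at most $T$ configurations, where $2\le T<\infty$, and suppose that some randomized policy has nonnegative expected robustness in all of them. Then there is a rule that always satisfies the reported configurations and has*
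$$\sup_{e\in\mathcal E}V(e)\le CLR_0\big(\sqrt{dk}+k\big)\ln\big((2+L')T\big)+2.$$
*If the robustness function of a real environment is uniformly within $\xi$ of that of a mixture of configurations, its variation exceeds this bound by at most $2\xi T$.*

**PROOF.** Divide $[0,1]^k$ into $\lceil(1+L')T\rceil^k$ equal cubes. Choose a representative of $\mathcal E$ in each cube that meets it, duplicating one if necessary to have $m\ge2$. Then $\ln m\le k\ln((2+L')T)$.

Let $K_t$ consist of the profiles, on the representatives, of distributions on $\Theta$ that satisfy the first $t$ reports. These sets are nonempty, compact, convex and nested. Apply Theorem 1, and realize each $x_t$ by such a distribution.

Here $D\le2LR_0$ and $\mathcal N(r)\le(1+2LR_0/r)^d$, so $\mathcal I\le CLR_0\sqrt d$. This bounds the variation at the representatives. Any other configuration has robustness within $1/T$ of a representative, which adds at most 2. Finally, variation is convex under mixing environments, and a uniform error $\xi$ adds at most $2\xi$ per round. $\blacksquare$

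Thus, with randomized policies and Lipschitz dependence on the configuration, the accumulated loss of robustness grows only logarithmically with the number of updates. The step-size bound of Baheri (2023) grows linearly.

## Conclusions and Future Directions

Counterexample-guided refinement cannot in general be monotone. Up to logarithmic factors, the variation that it must incur in the worst environment is the Rademacher constant of the policy class. Adaptive perturbation attains this bound over arbitrarily many updates and also bounds the number of substantial counterexamples.

Three questions remain. First, the exact powers of $\ln m$ in Theorem 2 are unknown. Second, our lower bounds use general linear requirements, and particular classes may admit less regression when counterexamples are restricted to single configurations. Third, the results are information-theoretic: the rule uses the whole robustness model and exact Gaussian expectations. An efficient version that accesses the model only through a limited number of simulations would be the next step toward practice.
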